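# Directional Modifier Adaptation with a Model Ensemble: Feasible Iterates, Stationarity in All Directions, and Bounds on the Experimental Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional Modifier Adaptation saves plant experiments by measuring derivatives along a few privileged directions. Its guarantee is limited: if the iterates converge, their limit is stationary along those directions. This paper presents a randomized variant that uses $N$ models and, on average, three directional derivatives per iteration. We assume a known Lipschitz constant $L$ for the plant gradients, a feasible starting point with suboptimality at most $\Delta$, and sufficiently small measurement errors. Whatever the models, all iterates are then feasible, and the algorithm stops almost surely at a point that satisfies the plant Fritz John conditions to a tolerance $\varepsilon$ in *all* $n_u$ input directions.

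Suppose further that, on each ball of radius $r$, some model reproduces the plant gradients to within $\varepsilon/1000$, apart from a common $\delta$-Lipschitz residual that vanishes at the starting point. Such a point is then reached after

$$O\!\left(\frac{L\Delta}{\varepsilon^2}+\Big(1+\frac{\Delta}{\varepsilon r}\Big)\ln (2N)+n_u\frac{\delta\Delta}{\varepsilon^2}\right)$$

experiments in expectation, for any number of constraints. Stopping with a certificate adds $O(n_u)$ to this bound. Among algorithms that guarantee feasibility, the worst-case cost of reaching such a point is optimal up to an absolute factor, provided that $L\Delta/\varepsilon^2\ge C_0$, $r\ge\varepsilon/(2L)$, and either $\delta=0$ or $C_0\varepsilon^2/\Delta\le\delta\le L$, where $C_0$ is an absolute constant. No deterministic algorithm that guarantees feasibility attains the same bound.

## 1 Introduction

The best operating point of a process is usually computed from a model that is only approximately right. Real-Time Optimization (RTO) corrects this point using plant experiments. Each experiment takes time and must respect the operating constraints, so the number of experiments largely decides whether an RTO method can be used.

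We begin by reviewing how this number has been addressed in Modifier Adaptation (MA). Standard MA corrects the model with measured constraint values and gradients, so that its fixed points satisfy the Karush-Kuhn-Tucker (KKT) conditions of the plant (Marchetti et al., 2009). Bunin et al. (2013) gave sufficient conditions for feasible iterates and convergence. Marchetti et al. (2017) obtained both properties for MA by means of convex upper-bounding functions. Guo et al. (2023) gave a related derivative-free method with feasible samples and a complexity bound. These schemes use full gradients, which cost about $n_u$ experiments per iteration for a plant with $n_u$ inputs.

Costello et al. (2016) introduced Directional Modifier Adaptation (D-MA) to avoid this expense. Their main result, Theorem 3.1, states that any limit of D-MA is a KKT point of the plant problem *restricted to the privileged directions*. Their Theorem 3.2 shows that, for small and purely parametric mismatch, suitable directions make the plant optimum a fixed point up to second-order terms. They left open both convergence and feasibility before convergence. Singhal et al. (2018) later recomputed the directions on-line by global sensitivity analysis, and Rodrigues et al. (2022) reduced their number using active-set and sensitivity information. The use of several models within MA is studied in the thesis of Speakman.

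Similar questions arise in derivative-free optimization. Cai et al. (2022) save evaluations when gradients are nearly sparse. Zhang and Zardini (2026) treat constraints in random subspaces. Their bound amounts to order $n_u\varepsilon^{-2}$ directional derivatives, their subspace dimension grows with the number of constraints, and their iterates need not be feasible. The closest adaptive result known to us is that of Ryabchenko et al. (2026), which interpolates between first-order and zeroth-order rates according to the quality of a hint subspace. It concerns unconstrained problems, and every iteration uses one evaluation per dimension of that subspace. For the span of $N$ model gradients, this dimension can be $\min\{N,n_u\}$.

This paper presents *Ensemble Directional Modifier Adaptation* (ED-MA). It requires a known Lipschitz constant for the plant gradients, a feasible starting point, a cost that is bounded below on the feasible set, and small measurement errors. It has the following properties:

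1. *Feasibility.* Every iterate satisfies the plant constraints, and every move lowers the plant cost, however wrong the models are.

2. *Stationarity in all directions.* The algorithm stops almost surely at an approximate Fritz John point of the full plant problem. Under a constraint qualification, this is an approximate KKT point.

3. *Low experimental cost.* If the ensemble is locally accurate in the sense of Definition 3.1, the number of models enters the cost of reaching such a point only logarithmically. The number of inputs multiplies only the mismatch that the models leave unexplained. The number of constraints does not enter.

4. *Optimality.* In the parameter range of Theorem 4.1, no algorithm that guarantees feasibility improves this cost by more than an absolute factor in the worst case.

Several ingredients are borrowed. The step is of the feasible-direction type (Topkis and Veinott, 1967). The weight update follows Littlestone and Warmuth (1994), with the mixing step of Herbster and Warmuth (1998). Comparing two candidates where they differ most is an idea from density estimation (Devroye and Lugosi, 2001). Taking a full gradient at random times is familiar from variance reduction (Kovalev et al., 2020). The lower bounds use a hidden path and a resisting oracle, in the tradition of Vavasis (1993) and Nemirovski and Yudin (1983).

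Section 2 states the problem and recalls D-MA. Section 3 presents and analyzes ED-MA. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 RTO via Directional Modifier Adaptation

### 2.1 Plant problem and experiments

The plant optimization problem is

$$\min_{u\in\mathbb R^{n_u}}\ \phi_{\rm p}(u)\quad\text{subject to}\quad g_{{\rm p},i}(u)\le0,\quad i=1,\dots,n_g. \tag{2.1}$$

Its feasible set is denoted by $\mathcal F$. Let $J_{\rm p}(u)$ be the matrix whose row $0$ is $\nabla\phi_{\rm p}(u)$ and whose row $i\ge1$ is $\nabla g_{{\rm p},i}(u)$. The norm $\|\cdot\|$ is Euclidean. For a matrix $M$ with rows $M_i$, we write $\|M\|_\star:=\max_i\|M_i\|$.

**Assumption 2.1** (Plant). *A point $u_0\in\mathcal F$ and a constant $L>0$ are known, with $\|J_{\rm p}(u)-J_{\rm p}(v)\|_\star\le L\|u-v\|$ for all $u,v$. Moreover, $\phi_{\rm p}(u_0)-\inf_{\mathcal F}\phi_{\rm p}\le\Delta<\infty$.*

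For a tolerance $\varepsilon>0$, set

$$s:=\frac{\varepsilon}{2L},\qquad \gamma:=\frac{\varepsilon}{1000},\qquad T:=\frac{L\Delta}{\varepsilon^2}. \tag{2.2}$$

**Assumption 2.2** (Experiments). *An experiment at $u$ along a unit vector $d$ returns the cost and constraint values at $u$, each with error at most $s\gamma$. It also returns $J_{\rm p}(u)d$, with error at most $\gamma/\sqrt{n_u}$ in each component. The errors may depend arbitrarily on $u$, $d$ and the past, but not on later random draws of the algorithm.*

Derivatives along vectors of other lengths are obtained by rescaling. Remark 3.1 shows how to realize such experiments by finite differences.

### 2.2 D-MA and its guarantee

D-MA fixes a matrix $U_{\rm r}$ of privileged directions. It uses measured derivatives in the column space of $U_{\rm r}$ and model derivatives in the orthogonal complement. With exact measurements, Theorem 3.1 of Costello et al. (2016) states that any limit $u_\infty$ is a KKT point of (2.1) restricted to $u_\infty+\operatorname{range}(U_{\rm r})$.

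This restriction cannot be removed. Take the model cost $\|u\|^2$ and the plant cost $\|u-e\|^2$, with $e\ne0$ and $U_{\rm r}^Te=0$. Then $u=0$ is a fixed point, and the loss $\|e\|^2$ can be arbitrarily large. A stronger theorem therefore requires a different rule for choosing the directions.

### 2.3 Stationarity in all directions

Let $\Sigma:=\{\mu\in\mathbb R^{n_g+1}:\mu\ge0,\ \sum_i\mu_i=1\}$.

**Definition 2.1** ($\varepsilon$-Stationary Point). *A point $u$ is $\varepsilon$-stationary if $u\in\mathcal F$ and*

$$\chi(u):=\min_{\mu\in\Sigma}\Big\{\|\mu^TJ_{\rm p}(u)\|+\frac1s\sum_{i=1}^{n_g}\mu_i|g_{{\rm p},i}(u)|\Big\}\le\varepsilon. \tag{2.3}$$

The condition $\chi(u)=0$ is the Fritz John condition for (2.1). Without constraints, $\chi(u)=\|\nabla\phi_{\rm p}(u)\|$. Define $a(u):=(0,g_{{\rm p},1}(u)/s,\dots,g_{{\rm p},n_g}(u)/s)$ and

$$\Psi(a,M):=\max_{\|d\|\le1}\ \min_{0\le i\le n_g}\,(-a_i-M_id). \tag{2.4}$$

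**Property 2.1.** *For $u\in\mathcal F$, we have $\chi(u)=\Psi(a(u),J_{\rm p}(u))$. Furthermore,*

$$|\Psi(a,M)-\Psi(a',M')|\le\|a-a'\|_\infty+\|M-M'\|_\star .$$

*Proof.* The minimax theorem gives $\Psi(a,M)=\min_{\mu\in\Sigma}(\|\mu^TM\|-\mu^Ta)$, which proves the identity. The inequality holds for each term $-a_i-M_id$, and is preserved by taking minima and maxima. □

**Property 2.2.** *Let $u$ be $\varepsilon$-stationary, with $\|\nabla\phi_{\rm p}(u)\|\le G$. Suppose that some $d$ with $\|d\|\le1$ satisfies $g_{{\rm p},i}(u)/s+\nabla g_{{\rm p},i}(u)d\le-\kappa$ for all $i\ge1$, where $\kappa\ge2\varepsilon$. Then there are multipliers $\nu\ge0$ such that*

$$\Big\|\nabla\phi_{\rm p}(u)+\sum_i\nu_i\nabla g_{{\rm p},i}(u)\Big\|+\frac1s\sum_i\nu_i|g_{{\rm p},i}(u)|\le2\Big(1+\frac G\kappa\Big)\varepsilon .$$

*Proof.* A minimizer $\mu$ in (2.3) satisfies $\varepsilon\ge-\mu^T(a(u)+J_{\rm p}(u)d)\ge-\mu_0G+(1-\mu_0)\kappa$. Hence $\mu_0\ge\kappa/(2G+2\kappa)$, and we take $\nu_i=\mu_i/\mu_0$. □

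## 3 Ensemble Directional Modifier Adaptation

This section presents the algorithm and proves the guarantees that hold for arbitrary models. It then shows how the experimental cost depends on the quality of the models.

### 3.1 Basic idea of ensemble D-MA

Suppose that $N$ models of the cost and constraints are available, with continuous Jacobians $J^1,\dots,J^N$. Each model $l$ has its own gradient modifier $\Lambda^l$. A *candidate* is a pair $c=(j,l)$, and its prediction of $J_{\rm p}(u_k)$ is

$$M^c:=J^j(u_k)+\Lambda^l. \tag{3.1}$$

Pairs are used because the model that is accurate now may differ from the one that was accurate when the modifiers were computed.

Most iterations use two privileged directions. One is the step proposed by a randomly drawn candidate, and it is checked on the plant before any move is made. The other is a random vector $z$, which serves to compare the candidates.

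Let $\zeta$ be the measurement of $J_{\rm p}(u_k)z$. For two candidates $c$ and $c'$, let $i$ be the smallest index that maximizes $\|M^c_i-M^{c'}_i\|$. We say that $c$ *beats* $c'$, and write $c\succ c'$, if

$$|M^c_iz-\zeta_i|<|M^{c'}_iz-\zeta_i|. \tag{3.2}$$

The index $i$ is symmetric in $c$ and $c'$, so two candidates cannot beat each other. It is also independent of $z$, which will keep $n_g$ out of the bounds.

---

**Algorithm: Ensemble Directional Modifier Adaptation (ED-MA)**

**Initialize.** Set $\Lambda^l=0$ for all $l$, and $w_0(c)=1/N^2$ for all candidates $c$.

**for** $k=0\to\infty$

Toss an independent coin. With probability $1/(n_u+1)$ perform Step 1, and otherwise perform Step 2. Then perform Step 3. Let $\tilde a$ be the estimate of $a(u_k)$ given by the first experiment of the iteration.

1. *Full iteration.* Perform experiments at $u_k$ along the $n_u$ coordinate axes, which gives an estimate $\tilde J$ of $J_{\rm p}(u_k)$. If $\Psi(\tilde a,\tilde J)\le\varepsilon-2\gamma$, **stop** and return $u_k$. Otherwise:
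   - set $\Lambda^l:=\tilde J-J^l(u_k)$ for all $l$, and $w_{k+1}:=w_k$;
   - let $d_k$ be a maximizer in $\Psi(\tilde a,\tilde J)$, and set $y_k:=\tilde Jd_k$.

2. *Directional iteration.*
   - Draw $z\sim\mathcal N(0,I_{n_u})$ and perform an experiment at $u_k$ along $z$, which gives $\zeta$.
   - Draw a candidate $c_k$ from $w_k$, independently of $z$ and $\zeta$. Let $d_k$ be a maximizer in $\Psi(\tilde a,M^{c_k})$. Perform an experiment at $u_k$ along $d_k$, which gives an estimate $y_k$ of $J_{\rm p}(u_k)d_k$.
   - With $W_k:=\sum_{c\succ c_k}w_k(c)$, set
   $$w_{k+1}(c):=\frac{39}{40}\,\frac{w_k(c)\,(1+\mathbf 1[c\succ c_k])}{1+W_k}+\frac1{40N^2}. \tag{3.3}$$

3. If $\max_i(\tilde a_i+y_{k,i})\le-\varepsilon/2$, *move* to $u_{k+1}:=u_k+sd_k$. Otherwise, set $u_{k+1}:=u_k$.

**end**

---

The expected number of experiments in an iteration is $3n_u/(n_u+1)<3$. Let $Q_{\rm stop}$ be the total number of experiments. Let $Q_{\rm hit}$ be the number performed before the iterate is $\varepsilon$-stationary for the first time.

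**Theorem 3.1** (Feasibility and Stationarity in All Directions). *Under Assumptions 2.1 and 2.2, the following statements hold for every ensemble.*

1. *All iterates are feasible. Each move lowers the plant cost by at least $\varepsilon^2/(10L)$ and leads to a point where $g_{{\rm p},i}\le-\varepsilon^2/(10L)$ for all $i$.*
2. *There are at most $10T$ moves, and their total length is at most $5\Delta/\varepsilon$.*
3. *The algorithm stops almost surely, and the returned point is $\varepsilon$-stationary. Moreover, $\mathbb E\,Q_{\rm hit}\le\mathbb E\,Q_{\rm stop}\le3n_u(10T+1)$.*

*Proof.* By Assumption 2.2, $\|\tilde J-J_{\rm p}(u_k)\|_\star\le\gamma$, and every component of $\tilde a$ and $y_k$ has error at most $\gamma$. A move therefore implies

$$a_i(u_k)+J_{{\rm p},i}(u_k)d_k\le-\varepsilon/2+2\gamma\quad\text{for all } i.$$

The Taylor remainder over the step is at most $Ls^2/2=s\varepsilon/4$. Hence $\phi_{\rm p}(u_{k+1})-\phi_{\rm p}(u_k)$ and all the values $g_{{\rm p},i}(u_{k+1})$ are at most

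$$s(-\varepsilon/4+2\gamma)\le-s\varepsilon/5=-\varepsilon^2/(10L).$$

This proves Statement 1. Statement 2 follows because the cost can fall by at most $\Delta$, and $10Ts=5\Delta/\varepsilon$.

In a full iteration, Property 2.1 gives

$$|\Psi(\tilde a,\tilde J)-\chi(u_k)|\le2\gamma. \tag{3.4}$$

A returned point thus satisfies $\chi\le\varepsilon$. If a full iteration does not stop, then $\max_i(\tilde a_i+y_{k,i})=-\Psi(\tilde a,\tilde J)<-\varepsilon/2$, so it moves. There are consequently at most $10T+1$ full iterations.

Let $I_k\in\{0,1\}$ be any variable that is determined before the coin toss of iteration $k$ and vanishes once the algorithm has stopped. Since the coin is independent of the past,

$$\mathbb E\sum_kI_k\mathbf 1[k\text{ is directional}]=n_u\,\mathbb E\sum_kI_k\mathbf 1[k\text{ is full}]. \tag{3.5}$$

Take $I_k=1$ for every iteration performed. The expected number of directional iterations is then at most $n_u(10T+1)$, so the algorithm stops almost surely. Counting two experiments per directional iteration and $n_u$ per full iteration gives the bound. □

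**Corollary 3.1** (Exact Stationarity in the Limit). *Let Assumption 2.1 hold, with exact experiments. Run ED-MA with tolerances $\varepsilon_m\to0$, starting each run from the point returned by the previous one. Almost surely, every accumulation point $\bar u$ of the returned points is a Fritz John point of (2.1). It is a KKT point if the Mangasarian-Fromovitz condition holds at $\bar u$. If $\bar u$ is a strict local minimizer, the entire sequence of iterates converges to $\bar u$.*

*Proof.* Pass to a subsequence along which the returned points converge to $\bar u\in\mathcal F$ and the minimizers in (2.3) converge to some $\bar\mu\in\Sigma$. Then $\bar\mu^TJ_{\rm p}(\bar u)=0$ and $\bar\mu_ig_{{\rm p},i}(\bar u)=0$ for $i\ge1$. The Mangasarian-Fromovitz condition provides a direction along which all active constraints have negative derivative, and this excludes $\bar\mu_0=0$.

For the last claim, note that the costs of the iterates decrease to $\phi_{\rm p}(\bar u)$. For any small $\varrho>0$, the cost is bounded away from this value on the compact set $\{u\in\mathcal F:\varrho\le\|u-\bar u\|\le2\varrho\}$. The iterates eventually avoid this set, and their steps are eventually shorter than $\varrho$. Arbitrarily late iterates lie within $\varrho$ of $\bar u$, so all sufficiently late iterates do. □

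**Remark 3.1** (Finite Differences). Suppose that $\|J_{\rm p}\|_\star\le G$ on $\mathcal F$ and $g_{{\rm p},i}(u_0)\le-b_0<0$ for all $i$. Use forward differences with the step

$$h=\min\Big\{\frac{\gamma}{L\sqrt{n_u}},\ \frac{b_0}{2G},\ \frac{\varepsilon^2}{20LG}\Big\}.$$

If each plant evaluation has error at most $h\gamma/(4\sqrt{n_u})$, the derivative error is at most $Lh/2+\gamma/(2\sqrt{n_u})\le\gamma/\sqrt{n_u}$. Assumption 2.2 then holds with two evaluations per experiment. By Statement 1 of Theorem 3.1, a perturbation of length $h$ uses at most half of the constraint margin, so the perturbed points are also feasible.

### 3.2 Experimental cost

The bound in Theorem 3.1 has the order $n_uT$ of a full-gradient method. Useful models reduce it. No single model needs to be valid everywhere, and part of the plant behavior may be missing from all of them.

**Definition 3.1** (Accurate Ensemble). *Let $0<r\le\infty$ and $\delta\ge0$. The ensemble is $(r,\delta)$-accurate up to an offset if there is a matrix function $B$ on $\mathcal F$ with the following properties:*

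- *$\|B(u)-B(v)\|_\star\le\delta\|u-v\|$ for all $u,v\in\mathcal F$;*
- *for each $v\in\mathcal F$, some index $j(v)$ satisfies*

$$\|J_{\rm p}(u)-J^{j(v)}(u)-B(u)\|_\star\le\gamma\quad\text{for all }u\in\mathcal F\text{ with }\|u-v\|\le r. \tag{3.6}$$

*The ensemble is $(r,\delta)$-accurate if, in addition, $B(u_0)=0$.*

Thus $r$ is the distance over which one model stays valid, and $\delta$ bounds the curvature that the models leave unexplained. The algorithm does not use $r$, $\delta$, $B$ or $\Delta$.

Call $\|M^c-J_{\rm p}(u_k)\|_\star$ the *error* of candidate $c$. The next result shows that, away from stationary points, a directional iteration tends either to move or to increase the weight of a candidate with small error.

**Proposition 3.1** (Progress of a Directional Iteration). *Let Assumptions 2.1 and 2.2 hold. Condition on the past and on iteration $k$ being directional. Fix a candidate $c^*$, and let $Y_k:=\log_2\big(w_k(c^*)/w_{k+1}(c^*)\big)$. Then $\mathbb E\,Y_k\le5/8$. If $c^*$ has error at most $4\gamma$ and $\chi(u_k)>\varepsilon-4\gamma$, then*

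$$\mathbb E\,Y_k\le-\tfrac18+\tfrac34\,\mathbb P(\text{iteration }k\text{ moves}). \tag{3.7}$$

*Proof.* Given $z$ and $\zeta$, the relation $\succ$ is fixed and asymmetric, and $c_k$ has law $w_k$. Therefore

$$\mathbb E[W_k\mid z,\zeta]=\sum_{c\succ c'}w_k(c)w_k(c')\le\tfrac12 .$$

By (3.3), $Y_k\le\log_2\frac{40}{39}+\log_2(1+W_k)-\mathbf 1[c^*\succ c_k]$. Jensen's inequality and $\log_2\frac{60}{39}<\frac58$ give

$$\mathbb E\,Y_k\le\tfrac58-\mathbb P(c^*\succ c_k). \tag{3.8}$$

This proves the first claim.

Now assume the hypotheses of the second claim, and call a candidate *poor* if its error exceeds $\varepsilon/5=200\gamma$. Fix a poor candidate $c$. Let $i$ be the row on which it is compared with $c^*$, and put

$$e:=M^c_i-M^{c^*}_i,\qquad X:=M^{c^*}_iz-\zeta_i .$$

Then $\|e\|=\|M^c-M^{c^*}\|_\star>196\gamma$. The variable $ez$ is centered Gaussian with standard deviation $\|e\|$, so

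$$\mathbb P(|ez|\le36\gamma)\le\tfrac{36}{196}\sqrt{2/\pi}<0.15 .$$

Also, $|X|\le|(M^{c^*}_i-J_{{\rm p},i}(u_k))z|+\gamma\|z\|/\sqrt{n_u}$. Minkowski's inequality gives $\mathbb E X^2\le(5\gamma)^2$, and hence

$$\mathbb P(|X|>18\gamma)\le\tfrac{25}{324}<0.08 .$$

Outside these two events, $|X+ez|>18\gamma\ge|X|$, which means that $c^*\succ c$. Since $c_k$ is independent of $(z,\zeta)$,

$$\mathbb P(c^*\succ c_k)\ge\tfrac34\,\mathbb P(c_k\text{ is poor}). \tag{3.9}$$

If $c_k$ is not poor, Property 2.1 gives $\Psi(\tilde a,M^{c_k})\ge\chi(u_k)-\gamma-\varepsilon/5$. In addition, $|y_{k,i}-M^{c_k}_id_k|\le\gamma+\varepsilon/5$ for every $i$. Therefore

$$-\max_i(\tilde a_i+y_{k,i})\ge\varepsilon-6\gamma-2\varepsilon/5>\varepsilon/2,$$

and the iteration moves. Thus $\mathbb P(c_k\text{ is poor})\ge1-\mathbb P(\text{move})$. Combining this with (3.8) and (3.9) yields (3.7). □

**Theorem 3.2** (Experimental Cost). *Let Assumptions 2.1 and 2.2 hold, and define*

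$$\bar Q:=180\,T+24\Big(1+\frac{10\Delta}{\varepsilon r}\Big)\log_2(40N^2)+18\,n_u\Big\lfloor\frac{5000\,\delta\Delta}{\varepsilon^2}\Big\rfloor . \tag{3.10}$$

1. *If the ensemble is $(r,\delta)$-accurate, then $\mathbb E\,Q_{\rm hit}\le\bar Q$.*
2. *If it is $(r,\delta)$-accurate up to an offset, then $\mathbb E\,Q_{\rm stop}\le\bar Q+36n_u$.*

*Proof.* We follow the weight of a reference candidate that changes only rarely.

*The reference candidate.* Set $o_0:=u_0$. For $k\ge1$, set $o_k:=o_{k-1}$ if $\|u_k-o_{k-1}\|\le r$, and $o_k:=u_k$ otherwise. Let $j_k:=j(o_k)$, so that model $j_k$ satisfies the inequality in (3.6) at $u_k$. Let $k'$ be the last full iteration before $k$, with $k':=0$ if there is none. The reference candidate is $c_k^*:=(j_k,j_{k'})$. It is determined before the coin toss of iteration $k$.

Each change of $o_k$ requires a further path length greater than $r$. By Theorem 3.1, $j_k$ therefore changes at most $5\Delta/(\varepsilon r)$ times. Since $k'$ is nondecreasing in $k$, the same holds for $j_{k'}$. Hence $c_k^*$ changes at most $10\Delta/(\varepsilon r)$ times.

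Write $E_k:=J_{\rm p}(u_k)-J^{j_k}(u_k)-B(u_k)$, so that $\|E_k\|_\star\le\gamma$. Once a full iteration has occurred, with $\tilde J$ measured at $u_{k'}$, we have

$$J_{\rm p}(u_k)-M^{c_k^*}=E_k-E_{k'}+\big(B(u_k)-B(u_{k'})\big)+\big(J_{\rm p}(u_{k'})-\tilde J\big).$$

It follows that

$$\|J_{\rm p}(u_k)-M^{c_k^*}\|_\star\le3\gamma+\delta\|u_k-u_{k'}\|. \tag{3.11}$$

Before the first full iteration, the difference equals $E_k+B(u_k)$. So (3.11) also holds then, provided that $B(u_0)=0$.

*Irregular iterations.* For Statement 1, we count iteration $k$ if none of $u_0,\dots,u_k$ is $\varepsilon$-stationary. For Statement 2, we count every iteration performed. Call a counted iteration *irregular* if at least one of the following holds:

- (a) $\delta\|u_k-u_{k'}\|>\gamma$;
- (b) $\chi(u_k)\le\varepsilon-4\gamma$;
- (c) $B(u_0)\ne0$ and no full iteration has occurred before $k$.

A full iteration of type (a) ends a stretch of path, from $u_{k'}$ to $u_k$, that is longer than $\gamma/\delta$. These stretches share no moves. Their number is thus at most

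$$Z_0:=\lfloor5\delta\Delta/(\varepsilon\gamma)\rfloor=\lfloor5000\,\delta\Delta/\varepsilon^2\rfloor .$$

By (3.4), a full iteration of type (b) stops the algorithm, so there is at most one. There is also at most one full iteration of type (c). Types (b) and (c) do not occur for Statement 1.

The number of irregular full iterations is therefore at most $Z$, where $Z:=Z_0$ for Statement 1 and $Z:=Z_0+2$ for Statement 2. Irregularity is determined before the coin toss. By (3.5), the expected number of irregular directional iterations is at most $n_uZ$.

*Summation.* Put $H:=\log_2(40N^2)$. By (3.3), $0\le-\log_2w_k(c)\le H$ for all $k$ and $c$. Define $Y_k$ as in Proposition 3.1 with $c^*=c_k^*$, and set $Y_k=0$ for full iterations. Over any run of iterations with the same reference candidate, the sum of the $Y_k$ telescopes and is at least $-H$. Hence

$$\sum_{k\text{ counted}}Y_k\ge-H\Big(1+\frac{10\Delta}{\varepsilon r}\Big). \tag{3.12}$$

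By (3.11), inequality (3.7) applies to every counted directional iteration that is not irregular. For the irregular ones, we use $\mathbb E\,Y_k\le\frac58=-\frac18+\frac34$. Expectations may be summed, because $|Y_k|\le H$ and the expected number of iterations is finite. Let $D$ be the number of counted directional iterations. Since there are at most $10T$ moves,

$$\mathbb E\sum_{k\text{ counted}}Y_k\le-\tfrac18\,\mathbb E D+\tfrac34(10T+n_uZ). \tag{3.13}$$

Equations (3.12) and (3.13) give

$$\mathbb E D\le8H\Big(1+\frac{10\Delta}{\varepsilon r}\Big)+60T+6n_uZ .$$

The counted directional iterations use $2D$ experiments. By (3.5), the counted full iterations use $\mathbb E D$ experiments in expectation. The expected total is $3\,\mathbb E D$, which proves both statements. □

### 3.3 Choosing the ensemble

Consider a model with Jacobian $J(u,\theta)$ with respect to $u$. Its parameters lie in a set $\Theta$ contained in a ball of radius $R_\theta$ in $\mathbb R^{n_\theta}$. Assume that

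$$\|J(u,\theta)-J(u,\theta')\|_\star\le K\|\theta-\theta'\|\quad\text{for all }u\in\mathcal F,\ \theta,\theta'\in\Theta. \tag{3.14}$$

As the ensemble, take the models given by a maximal $\gamma/(2K)$-separated subset of $\Theta$. The next result allows the best-fitting parameters to vary with the operating point, as they generally do under structural mismatch.

**Corollary 3.2** (Large Parametric and Structural Mismatch). *Let Assumptions 2.1 and 2.2 and Condition (3.14) hold. Suppose that $J_{\rm p}(u)=J(u,\theta_{\rm p}(u))+B(u)$ on $\mathcal F$, where $\theta_{\rm p}:\mathcal F\to\Theta$ is $\omega$-Lipschitz, $B$ is $\delta$-Lipschitz in $\|\cdot\|_\star$, and $B(u_0)=0$. With $\tilde n_\theta:=n_\theta\ln(2+KR_\theta/\varepsilon)$ and an absolute constant $C$,*

$$\mathbb E\,Q_{\rm hit}\le C\Big(\tilde n_\theta+\big(L+\tilde n_\theta K\omega+n_u\delta\big)\frac{\Delta}{\varepsilon^2}\Big).$$

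*Proof.* Comparing volumes gives $N\le(1+4KR_\theta/\gamma)^{n_\theta}$. By maximality, every $\theta_{\rm p}(v)$ is within $\gamma/(2K)$ of the parameter of some model $j(v)$. Hence (3.6) holds with $r=\gamma/(2K\omega)$, and Theorem 3.2 applies. □

For purely parametric mismatch, $\omega=\delta=0$ and the bound is $O(T+\tilde n_\theta)$. This is the setting of Theorem 3.2 of Costello et al. (2016), which uses $n_\theta$ directions at every iteration and requires small mismatch. Here the mismatch may be large, the active set may change, and the parameters need not be identifiable. The term $\tilde n_\theta$ is paid once for the whole run.

## 4 Lower Bounds on the Experimental Cost

This section shows that each term in (3.10) is necessary. Experiments are now exact. An *algorithm* knows the ensemble and all the constants. It selects points and directions one after another, using past answers and possibly a random seed. If it stops, we regard it as selecting its returned point forever. Its cost $Q_{\rm hit}$ is the number of points selected before the first $\varepsilon$-stationary one.

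**Definition 4.1** (Safe Algorithm). *An algorithm is safe if, for every plant that satisfies Assumption 2.1 with the given $u_0$, $L$ and $\Delta$, it almost surely selects only feasible points.*

Safety must thus hold even when the models are wrong. By Theorem 3.1, ED-MA is safe.

### 4.1 A family of test plants

The test plants have a linear cost and one constraint. Their feasible set is a tube that is displaced sideways at several *gates*.

Fix a smooth function $\beta:\mathbb R\to[0,4]$ that vanishes outside $(0,3)$ and equals $4$ on $[1,2]$. Fix a smooth nondecreasing function $\psi$ that equals $t-1$ for $t\le2$ and is constant for $t\ge3$. Take $S\ge0$ gate positions $0\le x_1<\dots<x_S$, at least $3$ apart, and unit vectors $v_1,\dots,v_S\in\mathbb R^m\subseteq\mathbb R^{n_u-1}$. For $b\ge0$ and $(x,\xi)\in\mathbb R\times\mathbb R^{n_u-1}$, let

$$\Gamma(x):=\sum_{t=1}^S\beta(x-x_t)v_t,\qquad q(x,\xi):=\|\xi-\Gamma(x)\|^2+(x-b)_+^2 .$$

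With $\eta:=\xi-\Gamma(x)$, we have

$$\nabla q=2\big(-\eta^T\Gamma'(x)+(x-b)_+,\ \eta^T\big). \tag{4.1}$$

The function $q$ is continuously differentiable, and is smooth off the hyperplane $x=b$. At most one gate contributes at each $x$. The gradient and Hessian of $q$ are therefore bounded by absolute constants on $\{q\le3\}$. Outside this set, $\psi\circ q$ is constant. Hence $\nabla(\psi\circ q)$ is $C_1$-Lipschitz for an absolute constant $C_1\ge1$, whatever the value of $b$ and the gates.

Put $C_2:=2+\max|\beta'|$ and $C_0:=16C_1C_2^2$. For a curvature $\ell$ with $C_0\varepsilon^2/\Delta\le\ell\le L$, set

$$\alpha:=2C_2\varepsilon,\qquad\rho:=\frac{C_1\alpha}{\ell},\qquad b:=\frac{\Delta}{\alpha\rho}-1 .$$

Since $\Delta/(\alpha\rho)=4\ell\Delta/(C_0\varepsilon^2)\ge4$, these choices give

$$\rho\ge s,\qquad b\ge\frac{3\ell\Delta}{C_0\varepsilon^2}\ge3,\qquad\rho b\ge\frac{3\Delta}{8C_2\varepsilon}. \tag{4.2}$$

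For $S\le b/3$, place the gates at $x_t:=(t-1)b/S$. Writing $u=\rho\,(x,\xi)$, the *tube plant* is

$$\phi_{\rm p}(u):=-\alpha\rho x,\qquad g_{\rm p}(u):=\alpha\rho\,\psi(q(x,\xi)),\qquad u_0:=0. \tag{4.3}$$

Its Jacobian is $\ell$-Lipschitz. Its feasible set is $\{q\le1\}$, on which $x\le b+1$. It therefore satisfies Assumption 2.1, and still does so if $b$ is replaced in $q$ by any $b'\in[0,b]$.

**Property 4.1.** *No point with $x\le b$ is $\varepsilon$-stationary.*

*Proof.* At a feasible point, $\|\eta\|\le1$. Let $p:=(1,\Gamma'(x)-\eta)$ and $d:=p/\|p\|$. Then $\|p\|\le C_2$, and (4.1) gives $\nabla q\,p=-2\|\eta\|^2$. Hence $-\nabla\phi_{\rm p}d\ge\alpha/C_2$ and

$$-\frac{g_{\rm p}}s-\nabla g_{\rm p}d=\frac{\alpha\rho}{s}(1-\|\eta\|^2)+\frac{2\alpha\|\eta\|^2}{\|p\|}\ge\frac\alpha{C_2}.$$

By Property 2.1, $\chi\ge\alpha/C_2=2\varepsilon$. □

**Property 4.2.** *Let $\vartheta:=1/(28000\,C_2^2)$, and replace each $v_t$ by a unit vector $\hat v_t$. Consider a feasible point of the original plant. If $x$ lies in no interval $(x_t,x_t+3)$, the Jacobian is unchanged. If $x\in(x_t,x_t+3)$ and $\|v_t-\hat v_t\|\le\vartheta$, it changes by at most $\gamma$ in $\|\cdot\|_\star$.*

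*Proof.* In the first case, $\Gamma$ and $\Gamma'$ vanish at $x$ for both plants. In the second, $\Gamma$ changes by at most $4\vartheta$ and $\Gamma'$ by at most $C_2\vartheta$. The new value of $q$ is at most $(1+4\vartheta)^2\le2$, so $\psi'=1$ for both plants. By (4.1), $\nabla q$ changes by at most $2(C_2\vartheta+4C_2\vartheta)+8\vartheta\le14C_2\vartheta$. Multiplying by $\alpha$ gives $\gamma$. □

**Proposition 4.1** (Cost of Traversing the Tube). *Fix $\ell$, $S$, $m$ and a safe algorithm.*

1. *On every tube plant, $Q_{\rm hit}\ge\lfloor b\rfloor$ almost surely.*
2. *For some choice of the gate vectors, $\mathbb E\,Q_{\rm hit}\ge Sm/10$.*
3. *If the algorithm is deterministic, then $Q_{\rm hit}\ge\vartheta^2Sm/4$ for some choice in which each $v_t$ is within $\vartheta$ of a coordinate vector.*

*Proof.* *Statement 1.* Let $(x^k,\xi^k)$ be the $k$th selected point, and let $F_k:=\max\{0,x^1,\dots,x^k\}$. We claim that, almost surely,

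$$F_k<b\quad\Longrightarrow\quad x^{k+1}\le F_k+1. \tag{4.4}$$

Otherwise, for some $k$ and some rational $b'\in[0,b)$, the event $\{F_k\le b',\ x^{k+1}>b'+1\}$ has positive probability. The plant with $b'$ in place of $b$ gives the same answers at all points with $x\le b'$. The event therefore has the same probability for that plant. For that plant, however, the point $k+1$ is infeasible, which contradicts safety.

By (4.4), $x^k\le k$ for all $k\le b$. Property 4.1 now proves Statement 1.

*Passing a gate.* Let $\sigma_t$ be the index of the first point with $x>x_t$, and $\tau_t$ the index of the first point with $x>x_t+1$. If $\tau_t$ is finite, (4.4) gives $x^{\tau_t}\in(x_t+1,x_t+2]$. Since this point is feasible,

$$\|\xi^{\tau_t}/4-v_t\|\le1/4. \tag{4.5}$$

If $Q_{\rm hit}<\infty$, all these indices are finite, and $\tau_t<\sigma_{t+1}$. No point up to $\tau_S$ is $\varepsilon$-stationary, so

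$$Q_{\rm hit}\ge\sum_{t=1}^S(\tau_t-\sigma_t+1). \tag{4.6}$$

The run up to the selection of point $\sigma_t$ does not depend on $v_t,\dots,v_S$. Within gate $t$,

$$q=\|\xi\|^2-2\beta(x-x_t)\,v_t^T\xi+\beta(x-x_t)^2 .$$

An experiment at $(x,\xi)$ along $(d_x,d_\xi)$ thus depends on $v_t$ only through $v_t^T\xi$ and $v_t^Td_\xi$. We call the projections of $\xi$ and $d_\xi$ onto $\mathbb R^m$ its *measurement vectors*.

*Statement 2.* Draw the $v_t$ independently and uniformly from the unit sphere of $\mathbb R^m$. We may assume that $Q_{\rm hit}<\infty$ almost surely, since otherwise the claim is immediate. Fix $t$, and condition on the seed and on the other gate vectors.

The $\lfloor m/4\rfloor$ experiments that start at $\sigma_t$ have at most $\lfloor m/2\rfloor$ measurement vectors. Orthonormalize them in order, and pad the list to obtain $e_1,\dots,e_{\lfloor m/2\rfloor}$. Each $e_{i+1}$ is determined by $e_1^Tv_t,\dots,e_i^Tv_t$. Given these values, the component $v^{(i)}$ of $v_t$ orthogonal to $e_1,\dots,e_i$ has a rotation-invariant law in a space of dimension $m-i$. Hence

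$$\mathbb E\|v^{(i+1)}\|^2=\Big(1-\frac1{m-i}\Big)\mathbb E\|v^{(i)}\|^2,$$

and by induction $\mathbb E\|v^{(i)}\|^2=1-i/m$. The projector $P$ onto the span of all the $e_i$ therefore satisfies $\mathbb E\|Pv_t\|^2\le1/2$.

If $\tau_t-\sigma_t+1\le m/4$, this span contains the projection of $\xi^{\tau_t}$ onto $\mathbb R^m$. Then (4.5) forces $\|Pv_t\|^2\ge15/16$. By Markov's inequality, this has probability at most $8/15$. Thus

$$\mathbb E(\tau_t-\sigma_t+1)\ge\frac7{15}\cdot\frac m4>\frac m{10}.$$

Summing in (4.6) bounds the average over the gate vectors. The bound $Sm/10$ therefore holds for some choice of them.

*Statement 3.* Choose the gate vectors in order. Given $v_1,\dots,v_{t-1}$, run the algorithm until it selects point $\sigma_t$. If it never does, then $Q_{\rm hit}=\infty$ for any choice of the remaining vectors.

Otherwise, generate the $\lfloor\vartheta^2m/4\rfloor$ selections that start at $\sigma_t$, answering as if $v_t$ were orthogonal to all measurement vectors. Stop early if a point with $x>x_t+1$ is selected. Let $P$ project onto the span of the measurement vectors of all these selections, including the last. Its rank is at most $\vartheta^2m/2$, so some coordinate vector $e$ of $\mathbb R^m$ satisfies $\|Pe\|^2\le\vartheta^2/2$. Set $v_t:=(e-Pe)/\|e-Pe\|$. Then

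$$\|v_t-e\|^2=2-2\sqrt{1-\|Pe\|^2}\le\vartheta^2 .$$

All answers given are correct for this $v_t$, whatever the later gate vectors are. Each of these selections has $v_t^T\xi=0$, so none satisfies (4.5). Hence $\tau_t-\sigma_t+1>\vartheta^2m/4$, and (4.6) completes the proof. □

### 4.2 Optimality of ensemble D-MA

Let

$$R:=1+\frac{\Delta}{\varepsilon r},\qquad Q^*:=\min\Big\{n_uT,\ \ T+R\ln(2N)+n_u\frac{\delta\Delta}{\varepsilon^2}\Big\}.$$

For $T\ge1$ and an $(r,\delta)$-accurate ensemble, Theorems 3.1 and 3.2 show that ED-MA achieves $\mathbb E\,Q_{\rm hit}=O(Q^*)$. Below, $X\gtrsim Y$ means that $X$ is at least a positive absolute constant times $Y$.

**Theorem 4.1** (Minimal Experimental Cost). *Let $n_u,N\ge1$, $T\ge C_0$ and $r\ge s$. Suppose that $\delta=0$ or $C_0\varepsilon^2/\Delta\le\delta\le L$. There is an ensemble of at most $N$ models, with $n_g=1$, that has the following property. For every safe algorithm, there is a plant that satisfies Assumption 2.1, for which the ensemble is $(r,\delta)$-accurate, and on which $\mathbb E\,Q_{\rm hit}\gtrsim Q^*$.*

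*Proof.* Since $r\ge s$, we have $R\le1+2T\le3T$. Therefore

$$Q^*\le4T+n_u\delta\Delta/\varepsilon^2+\min\{n_uT,\ R\ln N\}.$$

It suffices to construct an ensemble for each of the three terms and use the one whose term is largest.

*First term.* Take $\ell=L$ and no gates, and let the only model be the plant itself. Statement 1 of Proposition 4.1 and (4.2) give $Q_{\rm hit}\ge\lfloor b\rfloor\gtrsim T$.

*Second term.* If $\delta=0$ or $n_u=1$, this term is at most $T$ and is already covered. Otherwise, take $\ell=\delta$, $m=n_u-1$ and $S=\lfloor b/3\rfloor$. Use one model, with the exact cost and a constant constraint. The function $B:=J_{\rm p}-J^1$ is $\delta$-Lipschitz, and $B(u_0)=0$ by (4.1). The ensemble is therefore $(r,\delta)$-accurate. Statement 2 of Proposition 4.1 gives $\mathbb E\,Q_{\rm hit}\gtrsim n_u\delta\Delta/\varepsilon^2$ for some gate vectors.

*Third term.* Take $\ell=L$ and $1\le S\le b/3$. A ball of radius $r$ meets at most $\min\{S,\ 2+2rS/(\rho b)\}$ gates, and these are consecutive. If $R\le2$, then $S\le2S/R$. If $R>2$, then $\varepsilon r/\Delta\le2/R$, and (4.2) gives $2rS/(\rho b)\le11C_2S/R$. In both cases, the ball meets at most

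$$\Pi:=\lfloor11C_2(1+S/R)\rfloor \tag{4.7}$$

gates.

Choose a $\vartheta$-net of the unit sphere of $\mathbb R^m$ with at most $(3/\vartheta)^m$ points. Let the ensemble consist of all tube plants whose gate vectors lie in this net and repeat with period $\Pi$. It has at most $(3/\vartheta)^{m\Pi}$ members. For any tube plant and any ball of radius $r$, some member approximates to within $\vartheta$ every gate vector that the ball meets. By Property 4.2, the ensemble is $(r,\delta)$-accurate with $B=0$.

It remains to choose $m$ and $S$. Put

$$A:=\frac{\ln N}{22C_2\ln(3/\vartheta)}.$$

If $n_u=1$ or $A<1$, the third term is $O(T)$ and is already covered. Otherwise, set

$$m:=\min\{n_u-1,\lfloor A\rfloor\},\qquad S:=\min\{\lfloor b/3\rfloor,\lfloor RA/m\rfloor\}.$$

Both are at least $1$. Also $m(1+S/R)\le2A$, so the ensemble has at most $N$ members. Finally, $m\ge\frac12\min\{n_u,A\}$ and $\lfloor b/3\rfloor\gtrsim T\ge R/3$. Hence

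$$Sm\ge\min\{\lfloor b/3\rfloor m,\ RA/2\}\gtrsim\min\{n_uT,\ R\ln N\}.$$

Statement 2 of Proposition 4.1 completes the proof. □

Privileged directions are usually obtained from a deterministic sensitivity analysis. The last result shows that no such rule, even an adaptive one, gives a safe algorithm with the cost of ED-MA.

**Theorem 4.2** (Necessity of Randomization). *Let $n_u\ge2$, $T\ge C_0$ and $r\ge s$. There is an ensemble with $n_g=1$ and $\ln N=O(\ln n_u)$ that has the following property. For every deterministic safe algorithm, there is a plant that satisfies Assumption 2.1, for which the ensemble is $(r,0)$-accurate, and on which $Q_{\rm hit}\gtrsim T+Rn_u$. On all such plants, ED-MA achieves $\mathbb E\,Q_{\rm hit}=O(T+R\ln n_u)$.*

*Proof.* Take $\ell=L$, $m=n_u-1$ and $S=\min\{\lfloor b/3\rfloor,\lfloor R\rfloor\}\gtrsim R$. Then $\Pi\le22C_2$ in (4.7). Use the periodic ensemble of the previous proof, with the coordinate vectors in place of the net, so that $N\le n_u^{\Pi}$. By Property 4.2, this ensemble is $(r,0)$-accurate for the plant given by Statement 3 of Proposition 4.1. Statements 1 and 3 of that proposition give the lower bound, and Theorem 3.2 gives the upper bound. □

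## 5 Conclusions

D-MA guarantees stationarity along its privileged directions, and only if it converges. Under Assumptions 2.1 and 2.2, ED-MA guarantees feasible iterates and almost sure termination at a point that is $\varepsilon$-stationary in all directions, with fewer than three experiments per iteration on average. For an $(r,\delta)$-accurate ensemble, the cost of reaching such a point has three parts: checking each step, finding a locally valid model, and measuring what no model explains. In the range of Theorem 4.1, every safe algorithm must pay for each part in the worst case, up to the cost $n_uT$ of using full gradients throughout.

The results have several limitations. They concern a new algorithm, which solves a linearized modified problem, and they do not establish convergence of the original D-MA scheme. They count experiments only: each iteration handles $N^2$ candidates, and the ensemble of Section 3.3 can be exponentially large in $n_\theta$. The constants have not been optimized, and the method has not been tested on a process. Finally, the measurement errors must be small and bounded. An efficient implementation for structured model families, and the optimal cost under substantial random noise, are left for future work.

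## References

G. A. Bunin, G. François, and D. Bonvin. Sufficient conditions for feasibility and optimality of real-time optimization schemes - I. Theoretical foundations. arXiv:1308.2620, 2013.

H. Cai, D. McKenzie, W. Yin, and Z. Zhang. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM J. Optim.*, 32(2), 2022.

S. Costello, G. François, and D. Bonvin. A directional modifier-adaptation algorithm for real-time optimization. *J. Process Control*, 39:64–76, 2016. Theorem numbers refer to the preprint of December 28, 2014.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

B. Guo, Y. Jiang, M. Kamgarpour, and G. Ferrari-Trecate. Safe zeroth-order optimization using quadratic local approximations. arXiv:2303.16659, 2023.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

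D. Kovalev, S. Horváth, and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In *Proc. Algorithmic Learning Theory*, 2020.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108(2):212–261, 1994.

A. Marchetti, B. Chachuat, and D. Bonvin. Modifier-adaptation methodology for real-time optimization. *Ind. Eng. Chem. Res.*, 48(13):6022–6033, 2009.

A. G. Marchetti, T. Faulwasser, and D. Bonvin. A feasible-side globally convergent modifier-adaptation scheme. *J. Process Control*, 54:38–46, 2017.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

D. Rodrigues, A. G. Marchetti, and D. Bonvin. On improving the efficiency of modifier adaptation via directional information. *Comp. Chem. Eng.*, 2022.

A. Ryabchenko, J. Qian, and W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.

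M. Singhal, A. G. Marchetti, T. Faulwasser, and D. Bonvin. Active directional modifier adaptation for real-time optimization. *Comp. Chem. Eng.*, 115:246–261, 2018.

A. J. Speakman. *Real-Time Optimization via a Multiple Model Approach*. Thesis, University of Edinburgh.

D. M. Topkis and A. F. Veinott. On the convergence of some feasible direction algorithms for nonlinear programming. *SIAM J. Control*, 5(2):268–279, 1967.

S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 3(1):60–80, 1993.

R. Zhang and G. Zardini. Random-subspace sequential quadratic programming for constrained zeroth-order optimization. arXiv:2604.02202, 2026.
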